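# Limits of Scale Estimation for Random Dictionaries in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Scale adaptive dictionary learning estimates the number of atoms, or scale, of a dictionary from training data. Its authors tested it on random dictionaries with up to 1600 atoms in dimension 16, and their relative errors average 12% at the larger scales. We determine asymptotically how accurate any method can be on tests of this kind. The dimension $m\ge3$ is fixed, the atoms are independent uniform unit vectors, the signal power is normalized, and a constant fraction of the atoms is active.

For Poisson–Gaussian coefficients and a scale $s$ of order $S\to\infty$, any $n\ll S^{2J+1}$ samples can be simulated, up to vanishing total variation, from a single number with law $\chi^2_q/s$, where $q=\binom{m+2J-1}{2J}-1$. For $n\gg S^{2J-1}$, a cumulant estimator matches the resulting lower bound as the range of candidate scales widens. The optimal relative error is thus a staircase in $n$, and no polynomial sample size makes it vanish. For superpolynomial $n$ with $\log n=S^{o(1)}$, it is asymptotic to $2\sqrt{(m-1)!/\pi}\,(\log S/\log n)^{(m-1)/2}$. For Bernoulli–Gaussian coefficients with sparsity ratio at most $1/3$, the same staircase holds up to $S^2$ samples if the ratio is known, and up to $S^4$ if it is not. In dimension 16 its first level is 9.8%.

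***Index Terms*—** Dictionary learning, model order estimation, minimax risk, spherical harmonics.

## I. Introduction

A dictionary describes each signal as a combination of some of its atoms. Before the atoms are learned, their number has to be chosen. Several methods take this number from the data, using a nonparametric prior [2], description length [3], or the addition and pruning of atoms [4]. The Scale Adaptive Dictionary Learning (SADL) method of Lu, Shi and Jia [1] charges a fixed price for every atom in use.

To measure accuracy, Lu *et al.* draw a random dictionary of $s$ atoms in $\mathbb R^{16}$, generate 40000 signals with a 20% sparsity ratio, and record $|\hat s-s|/s$. For $400\le s\le1600$, the error of SADL stays between 10% and 14% [1, Table III]. How much of this error could a better method remove?

The test is unusual. Each signal mixes up to hundreds of atoms in 16 dimensions, so it is almost Gaussian. The scale still leaves a trace, because $s$ random directions deviate from the uniform distribution by about $s^{-1/2}$. The covariance matrix displays 135 coordinates of this deviation, and their size estimates $s$. Once they are known, more samples do not help until the fluctuations of the fourth cumulant become visible.

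Existing lower bounds address other questions. Jung *et al.* [5] and Peng [6] study the error in the atoms when their number is known. Xiao *et al.* [7] study the rotation of equally spaced atoms. Gassiat and Naulet [8] find worst-case rates for the order of a separated Gaussian mixture.

The closest work is by Anderson *et al.* [9, Theorem 4]. From a pool of random unit vectors in low dimension, they select two disjoint dictionaries and scaled Poisson coefficients that give exponentially close data distributions. Their dictionaries and coefficient laws are tuned to the pool, so the result does not limit counting for a randomly drawn dictionary. We borrow their use of Poisson coefficients. The loss of information in a sum of many jumps was studied by Duval and Hoffmann [10] and Duval [11]. We know of no earlier determination of the optimal error in our setting.

We make three contributions, all for uniformly random atoms in fixed dimension and normalized signal power.

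1. For Poisson–Gaussian coefficients, we reduce the whole training set to one chi-square observation, with a nonasymptotic error bound that holds even without noise.
2. We give a matching estimator. At linear sparsity, this yields the optimal error with its constant, both at polynomial sample sizes away from the transitions (for a wide range of candidate scales) and in a superpolynomial range.
3. For Bernoulli–Gaussian coefficients, we find the optimal error in the same sense and the sample size at which consistent estimation begins.

## II. Analysis and Formulation

The dimension $m\ge3$ is fixed, and $C$ denotes constants that depend only on $m$. We write $\mathbb S$ for the unit sphere of $\mathbb R^m$ and $\omega$ for its uniform probability measure. The law of $X$ is $\mathcal L(X)$. The total variation norm $\|\cdot\|_{TV}$ is scaled so that two laws are at distance at most 2. The relation $f\ll g$ means $f/g\to0$.

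The columns $\mathbf d_1,\dots,\mathbf d_s$ of $\mathbf D$ are drawn once, independently from $\omega$. The training data are
$$\mathbf x_i=\mathbf D\boldsymbol\alpha_i+\sigma\boldsymbol\xi_i,\qquad i=1,\dots,n, \tag{1}$$
where the $\boldsymbol\xi_i$ are standard Gaussian vectors and $\sigma\in[0,1]$ is known. All coefficients are i.i.d. with variance $1/s$. Atoms, coefficients and noise are independent.

The variance $1/s$ normalizes the signal power, which would otherwise give $s$ away. Lower bounds for (1) also apply when the amplitude is unknown.

We consider two coefficient laws of the form $\sqrt v\,g$, where $g\sim\mathcal N(0,1)$ is independent of $v$.

- *Poisson–Gaussian:* $v=N/a$, where $N$ is Poisson with mean $a/s$. Equivalently, a signal is the sum of a Poisson($a$) number of atoms, drawn with replacement and given independent $\mathcal N(0,1/a)$ weights.
- *Bernoulli–Gaussian:* $v=N/(ps)$, where $N$ is Bernoulli with mean $p$.

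The scale is known to lie in $[S,LS]$, where $S$ is an integer and $L>1$. The optimal error is
$$R=\inf_{\hat s}\ \max_{S\le s\le LS}\ \mathbb E\left|\frac{\hat s}{s}-1\right|. \tag{2}$$
The infimum is over all estimators, possibly randomized, and the expectation includes the draw of $\mathbf D$.

### A. Information About the Scale

For an integer $J\ge1$, put
$$q=q_J=\binom{m+2J-1}{2J}-1\ \ge 5 .$$

**Theorem 1:** Let the coefficients be Poisson–Gaussian with $a\ge8m$. For every $J$ and $n$, there is a randomized map $\mathsf K$ from $[0,\infty)$ to $(\mathbb R^m)^n$, not depending on $s$, such that for all $s$ and $V\sim\chi^2_q$,
$$\big\|\mathcal L(\mathsf K(V/s))-\mathcal L(\mathbf x_1,\dots,\mathbf x_n)\big\|_{TV}\le \frac{CJ^C}{s^{1/8}}+7m\sqrt{\frac ns}\Big(\frac{4m}{a}\Big)^{J}+2nam\,e^{-a/(16m)}. \tag{3}$$

When the right side is small, no method can do appreciably better than an observer of the single number $V/s$. Theorems 1–3 are proved in the Appendix.

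### B. Optimal Error

Let $f_q$ be the density of $\chi^2_q$, and let $c_q$ be the median of $V'\sim\chi^2_{q-2}$. Since $f_q(v)/v=f_{q-2}(v)/(q-2)$, we have $\mathbb E|c/V-1|=\mathbb E|c-V'|/(q-2)$. This is smallest at $c=c_q$, where it equals $1-2\Pr(V\le c_q)$. The identity $\Pr(V\le c)=\Pr(V'\le c)-2f_q(c)$ then gives
$$r_q:=\min_{c>0}\mathbb E\Big|\frac cV-1\Big|=4f_q(c_q),\qquad r_q\sim\frac{2}{\sqrt{\pi q}}\quad(q\to\infty). \tag{4}$$
We say that $R$ is *at level $J$* if, as $S\to\infty$,
$$r_{q_J}-\frac{C}{q_J\log L}-o(1)\ \le\ R\ \le\ r_{q_J}+o(1). \tag{5}$$
The two sides meet as $L$ grows.

**Theorem 2:** Fix $\theta>0$ and $L>1$. Let the coefficients be Poisson–Gaussian with $a=\theta S$, and let $S\to\infty$.

1. If $J$ is fixed and $S^{2J-1}\ll n\ll S^{2J+1}$, then $R$ is at level $J$. The lower bound needs only $n\ll S^{2J+1}$.
2. If $\log n/\log S\to\infty$ and $\log n=S^{o(1)}$, then
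$$R\sim 2\sqrt{\frac{(m-1)!}{\pi}}\left(\frac{\log S}{\log n}\right)^{(m-1)/2}. \tag{6}$$

For each $L>1$, the limit of the left side of (5) is positive once $J$ is large. Hence no polynomial sample size gives $R\to0$, although $s$ is the only unknown parameter.

**Theorem 3:** Fix $p_0\in(0,1/3]$ and $L>1$. Let the coefficients be Bernoulli–Gaussian, and let $S\to\infty$.

1. Suppose $p=p_0$ is known. Then $R$ is at level 1 for $S\ll n\ll S^2$, and $R\to0$ for $n\gg S^2$.
2. Suppose $p$ is unknown, so that (2) also takes the worst case over $p\in[p_0/L,p_0]$. Then $R$ is at level 1 for $S\ll n\ll S^3$, it is at level 2 for $S^3\ll n\ll S^4$, and $R\to0$ for $n\gg S^4$.

## III. Harmonic Moments of a Dictionary

We use standard facts on spherical harmonics [12, Ch. 1]. Let $\mathbf Y=(Y_1,\dots,Y_q)$ consist of orthonormal bases, in $L^2(\omega)$, of the harmonics of degrees $2,4,\dots,2J$. Together with the constant 1, these functions span the even polynomials of degree at most $2J$ on $\mathbb S$. The addition theorem gives $\|\mathbf Y\|^2\equiv q$. Define
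$$\nu_{\mathbf D}=\frac1s\sum_{j=1}^s\delta_{\mathbf d_j},\qquad \mathbf z=\frac1s\sum_{j=1}^s\mathbf Y(\mathbf d_j),\qquad \omega_{\mathbf z}=(1+\langle\mathbf z,\mathbf Y\rangle)\,\omega .$$
The vector $\mathbf z$ has mean zero and covariance $\mathbf I/s$. The signed measure $\omega_{\mathbf z}$ is a smooth substitute for the dictionary that depends only on $\mathbf z$.

**Lemma 1:** Let $\mathbf M_r=\int\mathbf d^{\otimes2r}\,d(\nu_{\mathbf D}-\omega_{\mathbf z})$. Then $\mathbf M_r=0$ for $0\le r\le J$, and $\mathbb E\|\mathbf M_r\|_F^2\le1/s$ for all $r$.

*Proof:* Let $\Pi$ be the orthogonal projection onto the span of $1,Y_1,\dots,Y_q$. For every continuous $f$, we have $\int f\,d\omega_{\mathbf z}=s^{-1}\sum_j\Pi f(\mathbf d_j)$. Apply this entrywise to $f(\mathbf d)=\mathbf d^{\otimes2r}$ to get $\mathbf M_r=s^{-1}\sum_j(f-\Pi f)(\mathbf d_j)$. The summands vanish if $r\le J$. In general they are independent and centered, with second moment at most $\int\|f\|_F^2\,d\omega=1$. ∎

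We also need a central limit theorem in total variation with polynomial dependence on $J$. Its proof follows the method of integration by parts and smoothing used in [13], [14].

**Lemma 2:** $\|\mathcal L(\sqrt s\,\mathbf z)-\mathcal N(0,\mathbf I_q)\|_{TV}\le CJ^Cs^{-1/8}$.

*Proof:* Here $\lesssim$ hides factors $CJ^C$. On a great circle, each $Y_k$ is a trigonometric polynomial of degree at most $2J$, bounded by $\sqrt q$. By Bernstein's inequality, its gradient and Hessian are $\lesssim1$.

Regard $\mathbf W=\sqrt s\,\mathbf z$ as a function on the product manifold $\mathbb S^s$, and put $G_{kl}=\langle\nabla W_k,\nabla W_l\rangle$. The Laplacian of $\mathbf W$ is $-\boldsymbol\Lambda\mathbf W$, where $\boldsymbol\Lambda$ is diagonal with entries in $[2m,CJ^2]$. The matrix $\mathbf G$ is an average of $s$ independent matrices with mean $\boldsymbol\Lambda$. Thus
$$\mathbb E\|\mathbf G-\boldsymbol\Lambda\|_F^2\lesssim1/s,\qquad \|\nabla W_k\|\lesssim1,\qquad\|\nabla G_{kl}\|\lesssim1 .$$

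Fix a smooth function $h_0$ with values in $[0,1]$ that equals 1 on $[0,1/2]$ and 0 on $[1,\infty)$. Put $h=h_0(\|\mathbf G-\boldsymbol\Lambda\|_F^2)$. Then $\mathbb E(1-h)\lesssim1/s$, and $\mathbf G\succeq\mathbf I$ on the support of $h$.

For a unit vector $\mathbf e\in\mathbb R^q$, let $\mathbf w=h\,\mathbf G^{-1}\mathbf e$, extended by zero. Both $\mathbf w$ and its gradient are $\lesssim1$. The vector field $X=\sum_kw_k\nabla W_k$ satisfies, for smooth $f$,
$$\langle X,\nabla(f\circ\mathbf W)\rangle=h\,\partial_{\mathbf e}f(\mathbf W),\qquad \operatorname{div}X=\sum_k\langle\nabla w_k,\nabla W_k\rangle-\langle\mathbf w,\boldsymbol\Lambda\mathbf W\rangle .$$
If $|f|\le1$, the divergence theorem gives $|\mathbb E\,h\,\partial_{\mathbf e}f(\mathbf W)|\le\mathbb E|\operatorname{div}X|\lesssim1$. Apply this to translates of $f$ and integrate along a segment. For an independent standard Gaussian vector $\mathbf g$, we obtain
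$$\|\mathcal L(\mathbf W)-\mathcal L(\mathbf W+\epsilon\mathbf g)\|_{TV}\lesssim\epsilon+1/s .$$

For $|f|\le1$, the function $\mathbb Ef(\cdot+\epsilon\mathbf g)$ has third directional derivatives at most $C\epsilon^{-3}$. Replace the $s$ summands of $\mathbf W$, one at a time, by Gaussian vectors with the same covariance. Taylor's formula gives
$$\|\mathcal L(\mathbf W+\epsilon\mathbf g)-\mathcal N(0,(1+\epsilon^2)\mathbf I)\|_{TV}\lesssim\epsilon^{-3}s^{-1/2}.$$
By Pinsker's inequality, the last Gaussian law is at distance $\lesssim\epsilon^2$ from $\mathcal N(0,\mathbf I)$. Take $\epsilon=s^{-1/8}$. ∎

## IV. Estimation

The estimator recovers $\mathbf z$ from one cumulant and reads the scale from $\|\mathbf z\|$. It does not need to know the coefficient law. Let $\kappa_{2J}$ be $s$ times the cumulant of order $2J$ of one coefficient. In Sections IV-A to IV-C we assume only that
$$\kappa_{2J}\ne0,\qquad \mathbb E\big[\|\mathbf x_1\|^{4J}\mid\mathbf D\big]\le B^{4J}\ \text{ for all }\mathbf D,\qquad n\ge2J. \tag{7}$$

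### A. Cumulant Estimation

For $\mathbf e\in\mathbb S$, let $F(\mathbf e)$ be the cumulant of order $2J$ of $\langle\mathbf x_1,\mathbf e\rangle$ given $\mathbf D$, with $\sigma^2$ subtracted if $J=1$. Cumulants add over independent terms, so
$$F(\mathbf e)=\frac{\kappa_{2J}}s\sum_{j=1}^s\langle\mathbf d_j,\mathbf e\rangle^{2J}.$$
By the moment–cumulant formula, an unbiased estimate of the cumulant from $2J$ samples is
$$\sum_{\{A_1,\dots,A_b\}}(-1)^{b-1}(b-1)!\prod_{l=1}^b\langle\mathbf x_l,\mathbf e\rangle^{|A_l|}. \tag{8}$$
The sum runs over partitions of $\{1,\dots,2J\}$, with blocks ordered by their least elements. Let $\hat F$ be the average of (8) over $\lfloor n/(2J)\rfloor$ disjoint groups of samples, again with $\sigma^2$ subtracted if $J=1$.

The absolute values of the coefficients in (8) sum to at most $(2J)^{2J}$. Each product has $L^2$ norm at most $B^{2J}$. Therefore
$$\mathbb E\|\hat F-F\|_{L^2(\omega)}^2\le4J(2JB)^{4J}/n .$$

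### B. Harmonic Moment Estimation

For a harmonic $H$ of degree $2\ell\le2J$, the Funk–Hecke formula [12] states that
$$\int\langle\mathbf d,\mathbf e\rangle^{2J}H(\mathbf e)\,d\omega(\mathbf e)=\gamma_\ell H(\mathbf d),\qquad \gamma_\ell=\frac{\Gamma(m/2)\,(2J)!}{4^J(J-\ell)!\,\Gamma(J+\ell+m/2)} .$$
Since $(J-\ell)!\,(J+\ell)!\le(2J)!$, we have $\gamma_\ell\ge C^{-J}$. If $Y_k$ has degree $2\ell(k)$, put
$$\hat\kappa=\gamma_0^{-1}\int\hat F\,d\omega,\qquad \hat y_k=\gamma_{\ell(k)}^{-1}\int\hat F\,Y_k\,d\omega. \tag{9}$$
Bessel's inequality gives
$$\mathbb E\big[(\hat\kappa-\kappa_{2J})^2+\|\hat{\mathbf y}-\kappa_{2J}\mathbf z\|^2\big]\le(CJB)^{4J}/n. \tag{10}$$

### C. Summary of the Estimator

> **Algorithm 1** Scale estimation from one cumulant
>
> **input:** samples, order $J$, range $[S,LS]$, and $\sigma$ if $J=1$
>
> compute $\hat F$ from (8), then $\hat\kappa$ and $\hat{\mathbf y}$ from (9)
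>
> **return** the point $\hat s$ of $[S,LS]$ nearest to $c_q\hat\kappa^2/\|\hat{\mathbf y}\|^2$, or $LS$ if $\hat{\mathbf y}=0$

The output does not change when the data and $\sigma$ are rescaled together. For $J=1$, it is a multiple of the reciprocal of John's sphericity statistic [15], computed from the covariance estimate and clipped.

**Proposition 1:** Under (7), for $S\le s\le LS$,
$$\mathbb E\Big|\frac{\hat s}s-1\Big|\le r_q+CL^{3/2}J^C\big(s^{-1/8}+\delta\big),\qquad \delta^2=\frac{s\,(CJB)^{4J}}{n\,\kappa_{2J}^2}.$$

*Proof:* Let $\psi(\mathbf w)$ be the distance from 1 of $c_q/\|\mathbf w\|^2$ clipped to $[S/s,LS/s]$. This function is bounded by $L$. It is $2L^{3/2}$-Lipschitz because $c_q\ge1$. When $\hat\kappa\ne0$, the loss equals $\psi(\sqrt s\,\hat{\mathbf y}/\hat\kappa)$.

Write $\hat\kappa=\kappa_{2J}(1+\epsilon_0)$ and $\hat{\mathbf y}=\kappa_{2J}(\mathbf z+\boldsymbol\epsilon)$. By (10), $\mathbb E(\epsilon_0^2+\|\boldsymbol\epsilon\|^2)\le\delta^2/s$. The event $|\epsilon_0|>1/2$ has probability at most $2\delta$. Outside it, $\|\mathbf z\|\le\sqrt q$ gives
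$$\|\hat{\mathbf y}/\hat\kappa-\mathbf z\|\le2\big(\|\boldsymbol\epsilon\|+\sqrt q\,|\epsilon_0|\big).$$
Hence the risk is at most $\mathbb E\psi(\sqrt s\,\mathbf z)+CL^{3/2}\sqrt q\,\delta$.

By Lemma 2, replacing $\sqrt s\,\mathbf z$ with a standard Gaussian vector $\mathbf g$ costs at most $CLJ^Cs^{-1/8}$. Clipping to an interval that contains 1 cannot increase the loss, so $\mathbb E\psi(\mathbf g)\le r_q$. ∎

### D. Analysis and Discussion

*1) Classes of Coefficient Laws:* Part 1 of Theorem 2 extends to the worst case over any class of laws that contains the Poisson–Gaussian law and has $B$ and $S^{1-J}/|\kappa_{2J}|$ uniformly bounded. The lower bound is inherited, and Proposition 1 gives the upper bound.

*2) An Obstruction at Other Laws:* The consistent estimators in Theorem 3 rely on a parametric form for the coefficients. Without it, a positive error probability remains at every polynomial sample size.

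**Proposition 2:** Fix $\sigma>0$. Let $\zeta,\zeta'$ be independent copies of a fixed symmetric variable with unit variance and all moments finite. Consider testing $2S$ atoms with coefficient law $\mathcal L(\zeta/\sqrt{2S})$ against $S$ atoms with coefficient law $\mathcal L((\zeta+\zeta')/\sqrt{2S})$. If $n\le S^{O(1)}$, the sum of the two error probabilities of any test stays bounded away from zero as $S\to\infty$.

*Proof:* Fix $J$ with $n\ll S^{J-1}$. The second model is the first with each atom listed twice. By Lemma 2, the dictionaries can be coupled to have the same $\mathbf z$ with probability tending to $1-\frac12\|\mathcal N(0,\mathbf I_q)-\mathcal N(0,2\mathbf I_q)\|_{TV}>0$.

Condition on such a pair. The two measures $\nu_{\mathbf D}$ have the same even moments up to order $2J$. For $\|\mathbf t\|\le\log S$, Taylor expansion of the logarithms shows that the characteristic functions of one sample differ by $O(S^{-J}\|\mathbf t\|^{2J+2})e^{-\sigma^2\|\mathbf t\|^2/2}$. For larger $\mathbf t$, they differ by at most $2e^{-\sigma^2\|\mathbf t\|^2/2}$. By Fourier inversion, the densities differ uniformly by $O(S^{-J})$.

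Each moment of a sample is bounded uniformly in $S$ and $\mathbf D$. Splitting the integral at radius $S^{1/m}$ therefore bounds the total variation by $O(S^{1-J})$ for one sample, and by $o(1)$ for $n$ samples. ∎

## V. Comparison With Reported Experiments

We ran no new experiments. Table I evaluates (4) in the dimension used in [1].

**TABLE I. Levels of Theorem 2 for $m=16$**

| Sample size | Degrees of freedom $q$ | Error $r_q$ |
|---|---|---|
| $S\ll n\ll S^3$ | 135 | 9.8% |
| $S^3\ll n\ll S^5$ | 3875 | 1.8% |
| $S^5\ll n\ll S^7$ | 54263 | 0.48% |

For the seven scales from 400 to 1600 in [1, Table III], the sample size lies between $s^{1.4}$ and $s^{1.8}$. These exponents belong to level 1 in both Theorems 2 and 3. Over those scales, the reported errors average 19.8% for the Bayesian method [2], 19.1% for description length [3], and 12.0% for SADL. This suggests that SADL is within a few percentage points of the best accuracy available without knowledge of the amplitude.

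The comparison is not a theorem about that table. Our levels are asymptotic, and (5) has a correction for a finite range of scales. Moreover, [1] does not specify the laws of the atoms and nonzero coefficients, or whether the power was normalized.

## VI. Conclusion

In fixed dimension and at linear sparsity, normalized Poisson–Gaussian data reveal the scale of a uniformly random dictionary only through the size of its visible harmonic moments. Each further factor $S^2$ in the sample size exposes one more even degree. This gives a staircase of optimal errors at polynomial sample sizes and the logarithmic law (6) in a range beyond them. Bernoulli–Gaussian data follow the same staircase until their cumulants identify the scale. The exact error at the transitions, and the case of growing dimension, remain open.

## Appendix

### A. Comparing Two Data Distributions

Let $\tau=1/(4m)$, and let $\varphi$ be the density of $\mathcal N(0,\tau\mathbf I_m)$. Call a law $P$ *$\beta$-regular* if $P=Q*\varphi+H$ for nonnegative measures $Q,H$ with $\|H\|_{TV}\le\beta$. The next lemma lets the signal itself play the role of noise.

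**Lemma 3:** Let $\boldsymbol\Sigma$ be a finite sum of independent positive semidefinite $m\times m$ matrices of norm at most $b$, with $\mathbb E\boldsymbol\Sigma\succeq\mathbf I/(2m)$. Then the mixture $\mathbb E\,\mathcal N(0,\boldsymbol\Sigma)$ is $\beta$-regular with $\beta=me^{-1/(16mb)}$. The same holds for a Poisson number of i.i.d. summands.

*Proof:* With $\mu=\lambda_{\min}(\mathbb E\boldsymbol\Sigma)$, the matrix Chernoff bound [16] states that $\Pr(\lambda_{\min}(\boldsymbol\Sigma)\le\mu/2)\le me^{-\mu/(8b)}$. It extends to Poisson sums, which are limits in total variation of binomial sums with the same mean. Outside this event, $\mathcal N(0,\boldsymbol\Sigma)=\mathcal N(0,\boldsymbol\Sigma-\tau\mathbf I)*\varphi$. ∎

For a finite signed measure $\eta$, put $\|\eta\|_\varphi^2=\int(\eta*\varphi)^2/\varphi$.

**Lemma 4:** Let $(P_u)_{0\le u\le1}$ be a path of laws, continuously differentiable in total variation, whose derivative is a finite sum $\sum_jP_{u,j}*\eta_j$. Suppose each $\eta_j$ has total mass zero, and each $P_{u,j}$ is a $\beta$-regular law with $P_{u,j}\le2P_u$. Then
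$$\|P_1^{\otimes n}-P_0^{\otimes n}\|_{TV}\le\sqrt{2n}\sum_j\|\eta_j\|_\varphi+n\beta\sum_j\|\eta_j\|_{TV}.$$

*Proof:* Fix $u$ and $j$. Write $P_{u,j}=Q*\varphi+H$ and $f=Q*\eta_j*\varphi$. The Cauchy–Schwarz inequality gives
$$f^2\le(Q*\varphi)\cdot\Big(Q*\frac{(\eta_j*\varphi)^2}{\varphi}\Big),\qquad\text{so}\qquad\int\frac{f^2}{Q*\varphi}\le\|\eta_j\|_\varphi^2 .$$
Since $Q*\varphi\le2P_u$, the measure $f\,d\mathbf x$ has a density $h$ with respect to $P_u$, and $\int h^2dP_u\le2\|\eta_j\|_\varphi^2$. Also $\int h\,dP_u=0$.

Differentiate $P_u^{\otimes n}$ by the product rule. The terms containing $f$ add up to the measure with density $\sum_ih(\mathbf x_i)$ with respect to $P_u^{\otimes n}$. Its norm is at most $\sqrt{2n}\,\|\eta_j\|_\varphi$. The terms containing $H*\eta_j$ have total norm at most $n\beta\|\eta_j\|_{TV}$. Sum over $j$ and integrate over $u$. ∎

We bound $\|\eta\|_\varphi$ by a moment expansion, as is done for Gaussian mixtures in [17]. Suppose $\eta=\int\mathcal L(g\mathbf y)\,d\rho(\mathbf y)$, where $g\sim\mathcal N(0,1)$ and $\rho$ is a finite signed measure on $\{\|\mathbf y\|^2\le\tau/2\}$. For independent standard Gaussians $g,g'$ and $|t|<1$,
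$$\int\frac{\varphi(\mathbf x-\mathbf y)\varphi(\mathbf x-\mathbf y')}{\varphi(\mathbf x)}\,d\mathbf x=e^{\langle\mathbf y,\mathbf y'\rangle/\tau},\qquad \mathbb Ee^{tgg'}=(1-t^2)^{-1/2}.$$
The Taylor coefficients of the last function lie in $[0,1]$. Hence
$$\|\eta\|_\varphi^2=\iint\Big(1-\frac{\langle\mathbf y,\mathbf y'\rangle^2}{\tau^2}\Big)^{-1/2}d\rho\,d\rho\le\sum_{r\ge0}\tau^{-2r}\Big\|\int\mathbf y^{\otimes2r}d\rho\Big\|_F^2. \tag{11}$$

### B. Proof of Theorem 1

We may take $\sigma=0$, since noise can be added to both data sets afterwards. For a probability measure $\nu$ on $\mathbb S$, let $\Phi_\nu$ be the law of $g\mathbf d/\sqrt a$ with $\mathbf d\sim\nu$. Put
$$P[\nu]=e^{-a}\sum_{N\ge0}\frac{a^N}{N!}\Phi_\nu^{*N}.$$
Given $\mathbf D$, the samples are independent with law $P[\nu_{\mathbf D}]$.

Call a vector $\mathbf z$ *small* if $\|\mathbf z\|\le1/(2\sqrt q)$. In that case $\omega_{\mathbf z}$ is a probability measure and $\omega_{\mathbf z}\ge\omega/2$.

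On input $T$, the map $\mathsf K$ draws $\mathbf z'$ uniformly from the sphere of radius $\sqrt T$ in $\mathbb R^q$. It returns $n$ independent samples from $P[\omega_{\mathbf z'}]$ if $\mathbf z'$ is small, and $n$ zero vectors otherwise.

If $T=V/s$, then $\mathbf z'\sim\mathcal N(0,\mathbf I/s)$. By Lemma 2, we may replace $\mathbf z'$ with the vector $\mathbf z$ of the true dictionary. By Markov's inequality, $\mathbf z$ fails to be small with probability at most $4q^2/s$. These two errors account for the first term of (3).

Now fix $\mathbf D$ with $\mathbf z$ small. Put $\nu_u=(1-u)\omega_{\mathbf z}+u\nu_{\mathbf D}$ and $P_u=P[\nu_u]$. Differentiating the series gives
$$\frac{d}{du}P_u=P_u*\eta,\qquad \eta=a(\Phi_{\nu_{\mathbf D}}-\Phi_{\omega_{\mathbf z}}),\qquad\|\eta\|_{TV}\le2a .$$
By Lemma 1, every $\nu_u$ has the same second moment matrix as $\omega_{\mathbf z}$, and this matrix is at least $\mathbf I/(2m)$. The law $P_u$ is a Gaussian mixture whose covariance is a Poisson sum of matrices $\mathbf d\mathbf d^T/a$. Lemma 3 makes it $\beta$-regular with $\beta=me^{-a/(16m)}$. Lemma 4 yields
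$$\|P_1^{\otimes n}-P_0^{\otimes n}\|_{TV}\le\sqrt{2n}\,\|\eta\|_\varphi+2nam\,e^{-a/(16m)} .$$

Since $a\tau\ge2$, inequality (11) and Lemma 1 give
$$\mathbb E\big[\|\eta\|_\varphi^2\,\mathbf 1\{\mathbf z\text{ small}\}\big]\le\frac{a^2}s\sum_{r>J}(a\tau)^{-2r}\le\frac{4}{3\tau^2s}(a\tau)^{-2J}.$$
Average over $\mathbf D$ and apply the Cauchy–Schwarz inequality. Since $\sqrt{8/3}/\tau\le7m$, this gives the remaining terms of (3). ∎

### C. Proof of Theorem 2

We first bound the risk of the chi-square observer, using the classical device of a flat prior [18].

**Lemma 5:** Let $V\sim\chi^2_q$ with $q\ge5$. Every estimator $\hat t$ based on $V/t$, possibly randomized, satisfies
$$\sup_{1\le t\le L}\mathbb E|\hat t/t-1|\ge r_q-\frac{C}{q\log L}.$$

*Proof:* We may assume $\hat t>0$. Give $\log t$ the uniform prior on $[0,\log L]$, and condition on any auxiliary randomness. Put $U=\log(V/c_q)$. The observation is equivalent to $y=\log t-U$. Writing $\hat t=e^{y+w(y)}$, the Bayes risk is
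$$\frac1{\log L}\int_{\mathbb R}\mathbb E\big[\,|e^{w(y)-U}-1|\,\mathbf 1\{0\le y+U\le\log L\}\big]\,dy .$$

Keep only $y\in[0,\log L]$, and put $b=\min(y,\log L-y)$. The integrand is at least
$$\inf_w\mathbb E\big[\,|e^{w-U}-1|\,\mathbf 1\{|U|\le b\}\big].$$
By monotonicity, the infimum may be restricted to $|w|\le b$. For such $w$, we have $|e^{w-U}-1|\le e^{2|U|}-1$ whenever $|U|>b$. By (4), the integrand is therefore at least
$$r_q-\mathbb E\big[(e^{2|U|}-1)\mathbf 1\{|U|>b\}\big].$$
Integration over $y$ bounds the Bayes risk below by $r_q-4\,\mathbb E[U^2e^{2|U|}]/\log L$.

The last expectation is finite for $q\ge5$. As $q\to\infty$, we have $c_q=q+O(1)$, $\mathbb EU^4=O(q^{-2})$ and $\mathbb Ee^{4|U|}=O(1)$. It is thus at most $C/q$. ∎

*Lower bound.* An estimator of $s$ may be clipped to $[S,LS]$, which bounds its loss by $L$. Compose it with $\mathsf K$ to obtain an estimator based on $V/s$.

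For real $t\in[1,L]$, take $s=\lfloor tS\rfloor$. Replacing $s$ with $tS$ changes the loss by at most $L/S$. By Pinsker's inequality, it changes $\mathcal L(V/s)$ by at most $\sqrt q/S$. Theorem 1 and Lemma 5 now give, for every $J$ and $a\ge 8m$,
$$R\ge r_q-\frac{C}{q\log L}-CL\left[\frac{J^C}{S^{1/8}}+\sqrt{\frac nS}\Big(\frac{4m}a\Big)^J+na\,e^{-a/(16m)}\right]. \tag{12}$$

*Upper bound.* The Poisson–Gaussian law has $\kappa_{2J}=(2J-1)!!\,a^{1-J}$. Given the chosen atoms, a noiseless sample is Gaussian with covariance of trace $N/a$, where $N$ is Poisson with mean $a$. Since $\mathbb EN^{2J}\le(a+2J)^{2J}$, condition (7) holds with $B=CJ$ when $a\ge1$. Proposition 1 gives
$$R\le r_q+CL^2J^C\left[S^{-1/8}+(CJ)^{4J}a^{J-1}\sqrt{S/n}\right]. \tag{13}$$

For fixed $J$ and $a=\theta S$, inequalities (12) and (13) prove part 1.

For part 2, fix $\epsilon\in(0,1)$ and put $J_0=\log n/(2\log S)$. Then $J_0\to\infty$ and $J_0=S^{o(1)}$.

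- In (12), take $J=\lceil(1+\epsilon)J_0\rceil$. Then $(4m/a)^J\le n^{-1/2}$ for large $S$, and the exponential term is smaller than any power of $1/S$.
- In (13), take $J=\lfloor(1-\epsilon)J_0\rfloor$. Then $(CJ)^{4J}a^{J-1}\sqrt{S/n}\le n^{-\epsilon/2+o(1)}$, which is also smaller than any power of $1/S$.

In both cases, the last term of the inequality has size at most $S^{-1/8+o(1)}$. This is $o(r_q)$ because $r_q=S^{-o(1)}$. The term $C/(q\log L)$ is $o(r_q)$ as well. Finally, $q_J\sim(2J)^{m-1}/(m-1)!$. Apply (4) and let $\epsilon\to0$ to obtain (6). ∎

### D. Proof of Theorem 3

Implicit constants here may depend on $m$, $p_0$ and $L$.

*Upper bounds.* For fixed $J$, the bound $B$ in (7) is $O(1)$. Direct calculation gives
$$\kappa_2=1,\qquad\kappa_4=\frac{3(1-p)}{ps},\qquad\kappa_6=\frac{15(1-p)(1-2p)}{(ps)^2}.$$
Proposition 1 gives the upper bounds of level 1 for $n\gg S$ and of level 2 for $n\gg S^3$.

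By (10), $\kappa_4$ and $\kappa_6$ can be estimated with root mean square error $O(n^{-1/2})$. If $n\gg S^2$, the relative error in $\kappa_4$ tends to zero. This gives $\hat s/s\to1$ in probability when $p$ is known. If $n\gg S^4$, the relative error in $\kappa_6$ tends to zero too. The strictly monotone function $\kappa_6/\kappa_4^2=\frac53\cdot\frac{1-2p}{1-p}$ then determines $p$, and $\kappa_4$ determines $s$. Both limits are uniform in the parameters, so clipping to $[S,LS]$ gives $R\to0$.

*Lower bounds.* Let $n\le S^4$, and put $a=\theta S$ with $\theta=p_0/(1-p_0)\le1/2$. Let $v_0$ and $v_1$ be the variables $v$ of the Bernoulli–Gaussian and Poisson–Gaussian laws. Then
$$\mathbb Ev_0=\mathbb Ev_1=\frac1s,\qquad\mathbb Ev_0^2=\frac1{ps^2},\qquad\mathbb Ev_1^2=\frac1{s^2}+\frac1{as}.$$
In part 1, take $p=p_0$ and $k=2$. In part 2, take $k=3$ and $p=a/(a+s)$, which lies in $[p_0/L,p_0]$. In both cases, the moments of $v_0$ and $v_1$ of order less than $k$ agree. We claim that the two laws of the training set are within
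$$O(\sqrt n\,S^{1-k})+o(1) \tag{14}$$
in total variation, uniformly in $s$. Since the clipped loss is bounded, the lower bounds then follow from Theorem 2.

To prove the claim, set $v_1$ to zero whenever its Poisson count exceeds $\sqrt S$. This changes the law of the data, and the first three moments of $v_1$, by less than any power of $1/S$. Now $v_i=O(S^{-1/2})$ always, and $\mathbb Ev_i^k=O(S^{-k})$, for $i=0,1$.

As before, take $\sigma=0$. By Chebyshev's inequality, $s^{-1}\mathbf D\mathbf D^T\succeq\frac3{4m}\mathbf I$ with probability $1-O(1/S)$. Fix such a dictionary.

Let $P_u$ be the law of a sample when each coefficient independently uses $v_1$ with probability $u$ and $v_0$ otherwise. Let $P_{u,j}$ be the same law with atom $j$ omitted. Then
$$\frac d{du}P_u=\sum_{j=1}^sP_{u,j}*\eta_j,\qquad\eta_j=\mathcal L(\sqrt{v_1}\,g\,\mathbf d_j)-\mathcal L(\sqrt{v_0}\,g\,\mathbf d_j).$$
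A coefficient vanishes with probability at least $1/2$, so $P_{u,j}\le2P_u$. For large $S$, the covariance of $P_{u,j}$ is at least $\mathbf I/(2m)$. Lemma 3 applies with $b=O(S^{-1/2})$ and gives a $\beta$ smaller than any power of $1/S$. By (11),
$$\|\eta_j\|_\varphi^2\le\sum_{r\ge1}\tau^{-2r}(\mathbb Ev_1^r-\mathbb Ev_0^r)^2=O(S^{-2k}).$$
Indeed, the terms with $r<k$ come only from the truncation. For $r\ge k$, we use $\mathbb Ev_i^r\le(\sup v_i)^{r-k}\,\mathbb Ev_i^k$. Lemma 4 now gives (14). ∎
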